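# Learning from partial correction with very many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the cost of learning from partial correction is governed by two classical quantities: the VC dimension $d$ of the class, and the number $L$ of corrections needed to settle a single query. Against any expert, $\tilde O(dL(\log\log c)^4/\epsilon)$ steps suffice for queries with $c$ components. The product $dL/\epsilon$ is necessary. So is a dependence on $\log\log c$, although it disappears if the expert has no memory.

## 1 Introduction

Consider a system that is learning to list the findings reported in a scientific paper. On each step it receives a random paper and proposes a list. An editor either approves the list or makes one change, adding a missing finding or striking a wrong one. This is learning from *partial correction*, a model due to Dasgupta and Luby (2017). Every string that might appear on the list is an atomic component of the answer, and the editor decides which mistaken component to fix.

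Dasgupta and Luby proved that, however the editor chooses, $O((c/\epsilon)\log|\mathcal H|)$ steps suffice to reach error $\epsilon$. Here $\mathcal H$ is the hypothesis class and $c$ is the number of components per query. If findings are strings of $N$ bits, then $c=2^N$.

Yet there seem to be only two real difficulties. The first is statistical: the learner must generalize from one paper to another. The second is interactive: even on a single paper, several corrections may be needed. The second can be small when $c$ is enormous. If no paper has more than ten findings, then ten corrections turn the empty list into the right one.

Are these the only difficulties? The learner does not get ten rounds with a paper. It gets one correction, which the editor may choose in light of everything that has happened, and then the paper is gone. We show that the answer is nonetheless yes, up to a factor polynomial in $\log\log c$, and that some such factor is unavoidable.

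Formally, let $\mathcal Q$ be a finite set of queries, each with binary components $(q,1),\ldots,(q,c)$. Shorter queries are padded with constant components. Let $\mathcal H$ be a class of functions $\mathcal Q\times[c]\to\{0,1\}$, and write $h(q)\in\{0,1\}^c$ for the answer of $h$ to $q$. We use three parameters, each taken to be at least 1.

- $d$ is the VC dimension of $\mathcal H$ on the components.
- $L$ is the least number such that, for every $q$, some strategy that is shown $q$ repeatedly receives at most $L$ corrections. By Littlestone (1988), this is the largest Littlestone dimension of $\{h(q):h\in\mathcal H\}$. Equivalently, the components of any one query can be predicted online with at most $L$ mistakes.
- $\lambda=\log_2\log_2(2c+2)$.

### 1.1 Learning procedure

There is an unknown target $h^*\in\mathcal H$ and an unknown distribution $\mu$ on $\mathcal Q$. On step $t=1,2,\ldots$:

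1. A query $q_t$ is drawn independently from $\mu$.
2. The learner displays an answer $a_t\in\{0,1\}^c$.
3. The expert returns feedback $f_t$. This is an acceptance if $a_t=h^*(q_t)$. Otherwise it is a correction $(j,h^*(q_t,j))$, for some $j$ on which $a_t$ is wrong.

The expert may be randomized and may use the whole history. It is *memoryless* if it uses only the target and the current query and display. At the end the learner outputs a rule $g:\mathcal Q\to\{0,1\}^c$, whose error is
$$\mathrm{err}(g)=\Pr_{q\sim\mu}[g(q)\ne h^*(q)].$$

Dasgupta and Luby's learner chooses $h_t\in\mathcal H$ in advance and displays $h_t(q_t)$. Ours chooses its display after seeing the query. We also treat the case where displays must be *valid*, meaning $a_t\in\{h(q_t):h\in\mathcal H\}$. Let $L_{\rm v}\ge L$ be the analogue of $L$ for strategies with valid displays.

### 1.2 Results

The notation $\tilde O$ hides factors polylogarithmic in $d$, $L$, $L_{\rm v}$, $\lambda$ and the inverse accuracy parameters. It hides no further dependence on $c$, $|\mathcal Q|$ or $|\mathcal H|$.

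Our main result (Theorem 2) is that, against any expert, expected error $\epsilon$ is attainable in
$$\tilde O\!\left(\frac{dL\lambda^4}{\epsilon}\right)$$
steps. Valid displays cost at most an extra factor $\tilde O(L_{\rm v}^4)$. In the opening scenario, for fixed $d$, the dependence on the string length falls from $2^N$ to roughly $\log^4N$.

Some classes need $\Omega(d(L+\lambda)/\epsilon)$ steps (Theorem 12), so the bound is optimal up to logarithms and a power of $\log\log c$. In particular, no function of $d$, $L$ and $\epsilon$ alone bounds the number of steps. The cause is the expert's memory: against memoryless experts the optimal bound is $\tilde\Theta(dL/\epsilon)$, whatever $c$ is (Theorem 10).

The analysis also covers experts who make mistakes. If the best hypothesis disagrees with the expert on a fraction $\eta$ of queries, then error $2\eta+\epsilon$ is attainable in $\tilde O(dL\lambda^4/\epsilon^4)$ steps (Theorem 11). Any factor below 2 can require exponentially many steps (Theorem 13).

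To prove the upper bounds, we show that an expert cannot keep surprising a Bayesian observer. We imagine a chain of observers. The first knows the target. Each later one receives a few simulated corrections from its predecessor. Each predicts almost as well as the one before, yet its private knowledge says only half as much about the expert's next move. After about $\log\log c$ halvings, the private knowledge can be discarded.

These are bounds on interaction, and we make no claim of computational efficiency. We also leave open the exact power of $\lambda$, which lies between 1 and 4.

### 1.3 Related work

With one component per query, the model is PAC learning. With a single query, it is learning from equivalence queries (Angluin, 1988). Our result bounds the general case by the product of the complexities of these two extremes.

Mistake-bound algorithms (Littlestone, 1988) give $O(D/\epsilon)$ steps, where $D\le\log_2|\mathcal H|$ is the Littlestone dimension of the *whole* class. This can be $\log_2c$ even when $d=L=1$: let the hypotheses be root-to-leaf paths in a binary tree, and the queries its levels. The same global dimension appears in robust learning with an attack oracle (Montasser, Hanneke and Srebro, 2021).

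With complete answers, recent work on chain-of-thought learning obtains sample bounds independent of answer length (Hanneke, Mehalel and Moran, 2026; Altabaa, Lafferty and Montasser, 2026). Those analyses use independent labeled examples, which an adversarial expert does not supply.

Several of our tools are borrowed. The passage to a known prior is standard; see Bubeck et al. (2015). Lemma 3 is an approximate-fingerprint argument (Angluin, 1990). Lemma 5 combines the experts of Ben-David, Pál and Shalev-Shwartz (2009) with sequential symmetrization (Rakhlin, Sridharan and Tewari, 2015). The rearrangement in Lemma 9 is the one behind conservation of directed information (Massey and Massey, 2005). Repeatedly shrinking a logarithm also yields doubly logarithmic bounds in teaching and compression (Moran et al., 2015). To our knowledge, the chain of observers and the example below are new.

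## 2 An illustrative example

We construct a class with $d,L\le2$ on which an expert with memory can stall for any prescribed number $m\ge1$ of steps.

### 2.1 Nested planes

Let $N=(m+1)(m+2)$, and let $\mu$ be uniform on $\mathcal Q=[N]$. Let $s_{m+1}$ be the least power of two that is at least $N$, and put $s_t=s_{t+1}^2$ for $t=m,\ldots,0$.

There are $s_0$ hypotheses, which we arrange in a tree of sets called *cells*. The root is the set of all hypotheses. A cell at depth $t\le m$ has $s_t$ elements, and we identify it with the plane over the field of $s_{t+1}$ elements. Assign a different slope in this plane to each query. For every query $q$ not already used on the way down to the cell, its *$q$-children* are the lines with the slope assigned to $q$. They partition it into $s_{t+1}$ cells of size $s_{t+1}$.

The components of $q$ are all the cells that are $q$-children. A hypothesis labels a cell 1 exactly when it belongs to that cell. Each hypothesis lies in at most $N^{m+2}$ cells, so $c\le s_0N^{m+2}$ and $\lambda=O(m)$.

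Distinct lines share at most one point. Hence two cells share at most one hypothesis unless one descends from the other. This has two consequences.

- $d\le2$. Among three shattered cells, the first two would not be nested but would share two hypotheses.
- $L\le2$. No component of $q$ descends from another component of $q$. If we display 1 only on cells known to contain the target, then two corrections identify the target.

### 2.2 An expert with memory

Choose the target uniformly. The expert keeps a current cell $C$ containing the target, initially the root. On a query $q$ not seen before, it corrects the first $q$-child of $C$ on which the display is wrong. It then replaces $C$ by the $q$-child containing the target. If a query repeats, or the display is right on every $q$-child of $C$, the expert *fails* and thereafter responds in any legal way.

We may tell the learner each new current cell. Until failure, the feedback depends on the target only through these cells, so the target remains uniform in $C$. A display is right on every $q$-child only if it singles out the child containing the target. This has probability at most $1/N$.

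Treat the learner's output, evaluated on a random query, as display number $m+1$. The probability of failure within these $m+1$ steps is at most
$$\frac1N\left(\binom{m+1}{2}+m+1\right)=\frac12 .$$
Without failure, the last display is wrong. This proves the following.

**Theorem 1.** *For every $m\ge1$ there are a class with $d,L\le2$ and $\lambda=O(m)$, a distribution $\mu$, and an expert such that, for a uniformly random target, every learner taking at most $m$ steps has expected error at least $1/2$.*

## 3 Main result

**Theorem 2.** *There is a randomized learner, depending only on $\mathcal H$ and $\epsilon$, that takes $\tilde O(dL\lambda^4/\epsilon)$ steps and outputs $g$ with $\mathbb E\,\mathrm{err}(g)\le\epsilon$, for every distribution, target and expert. If displays must be valid, the same holds with $\tilde O(dLL_{\rm v}^4\lambda^4/\epsilon)$ steps.*

A rule can be tested by displaying its answers. Confidence $1-\delta$ therefore follows in the usual way, by making $O(\log(1/\delta))$ runs and testing their outputs.

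### 3.1 The posterior learner

Call $\omega=(\mu,h^*,\text{expert})$ an *environment*. For a fixed number of steps there are finitely many deterministic learners. By the minimax theorem, it is enough to give a learner with average error at most $\epsilon$ for each finitely supported prior on environments. The number of steps must not depend on the prior.

Fix such a prior. All probabilities now include the draw of $\omega$. Let $F_t$ be the history before step $t$. For a random variable $A$, write
$$p[A]=\mathbb E[h^*\mid A],$$
a convex combination of hypotheses. Put $\|p\|_q=\max_j|p(q,j)|$. A *fresh* query is one that, given $\omega$, is drawn from $\mu$ independently of the run and of other fresh queries.

Define the loss of $p$ on query $q$ and feedback $f$ by
$$\ell(p;q,f)=\begin{cases}|p(q,j)-b|&\text{if $f$ is the correction }(j,b),\\0&\text{if $f$ is an acceptance.}\end{cases}$$
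It is affine in $p$, and $|\ell(p;q,f)-\ell(p';q,f)|\le\|p-p'\|_q$.

Let $\theta=1/2$ for unrestricted displays and $\theta=1/(L_{\rm v}+1)$ for valid displays.

**Lemma 3.** *For every distribution $\nu$ on $\{h(q):h\in\mathcal H\}$, there is a permitted display $a$ with $\Pr_{y\sim\nu}[y_j=a_j]\ge\theta$ for all $j$.*

*Proof.* For unrestricted displays, take the majority in each component. For valid displays, suppose that every display has a component violating the inequality. Run the optimal strategy for $q$, and correct such a component $L_{\rm v}+1$ times in a row. These corrections rule out $\nu$-mass less than 1. Some answer is therefore consistent with all of them, contradicting the definition of $L_{\rm v}$. ∎

On step $t$, the *posterior learner* computes the law $\nu$ of $h^*(q_t)$ given $(F_t,q_t)$. If some answer has probability above $1/2$, it displays that answer. Otherwise it uses Lemma 3. In either case, every correction gives $p[F_t,q_t]$ loss at least $\theta$.

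The next statement shows that such losses cannot persist. It concerns a window of steps, renumbered to begin at 1, so $F_1$ may contain earlier history. Its proof does not assume that the feedback is truthful.

**Proposition 4.** *Fix any deterministic learner and $0<\beta,\gamma\le1$. Suppose that*

1. *some rule $g$ determined by $F_1$ has $\Pr[g(u)\ne h^*(u)]\le\beta$ for a fresh query $u$, and*
2. *each step produces a correction with probability at most $2\beta$.*

*Then for some $T=\tilde O(dL\lambda^4/(\gamma^4\beta))$, depending only on $d,L,c,\beta,\gamma$,*
$$\frac1T\sum_{t=1}^T\mathbb E\,\ell(p[F_t,q_t];q_t,f_t)\ \le\ \frac1T\sum_{t=1}^T\mathbb E\,\ell(h^*;q_t,f_t)+\gamma\beta .$$

We assume conditions 1 and 2 until the proposition is proved. We take $T=2nK$, for integers $n,K$ chosen later. For the analysis, imagine that the run continues beyond step $T$.

### 3.2 Movement of the posterior

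We first use $L$ to limit how far the posterior can travel on one query.

**Lemma 5.** *Let $u$ be a fresh query. Let $G_0,\ldots,G_N$ be random variables, each determining its predecessor, where $G_0$ determines $u$ and $F_1$. Then*
$$\sum_{k=1}^N\mathbb E\,\|p[G_k]-p[G_{k-1}]\|_u\ \le\ \Lambda(N):=\beta\left(\sqrt{8N\ln\frac{(2N+1)^L}{\beta}}+\sqrt{2\pi N}\right).$$

*Proof.* Choose a component $x_k$ of $u$ and a sign $\sigma_k$, both determined by $G_k$, with
$$\sigma_k\,(p[G_k]-p[G_{k-1}])(x_k)=\|p[G_k]-p[G_{k-1}]\|_u.$$
Using new coins, draw $(x_k',\sigma_k')$ from the law of $(x_k,\sigma_k)$ given $G_{k-1}$. Put
$$D_k=\sigma_k\,(h^*-g)(x_k)-\sigma_k'\,(h^*-g)(x_k'),\qquad S=\sum_kD_k .$$
The first term of $D_k$ has mean $\mathbb E\,\sigma_k(p[G_k]-g)(x_k)$. The subtracted term has mean $\mathbb E\,\sigma_k(p[G_{k-1}]-g)(x_k)$. So the sum to be bounded equals $\mathbb ES$. Also, $S=0$ whenever $h^*(u)=g(u)$.

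Feed the sets $\{x_1,x_1'\},\{x_2,x_2'\},\ldots$ to the online algorithm for $u$, presenting each set in index order. On the labels of $h^*$, it errs at a set of at most $L$ positions. There are at most $(2N+1)^L$ such sets.

Fix one such set $J$. Generate labels by following the algorithm's predictions, flipping them at the positions in $J$; the algorithm may be defined arbitrarily on inconsistent histories. Let $D_k^J$ be $D_k$ with these labels in place of those of $h^*$. For the true set of mistakes, $D_k^J=D_k$ for every $k$.

Given $G_{k-1}$ and the earlier primed variables, the pairs $(x_k,\sigma_k)$ and $(x_k',\sigma_k')$ are independent and identically distributed. Swapping them negates $D_k^J$. Thus the $D_k^J$ are martingale differences bounded by 2. Azuma's inequality and a union bound give, for $s>0$,
$$\Pr[S\ge s]\le\min\left\{\beta,\ (2N+1)^Le^{-s^2/(8N)}\right\}.$$
Let $s_0$ be the point where the two bounds meet. Beyond it, the second is at most $\beta e^{-(s-s_0)^2/(8N)}$. Integrating gives $\mathbb ES\le\beta(s_0+\sqrt{2\pi N})$. ∎

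Set $\Delta=\Lambda(2K)/K$. Because $\mu$ is unknown, even unlabeled queries can move the posterior. The next lemma shows that they rarely move it far.

**Lemma 6.** *Let $u$ be a fresh query. Let $B_1,B_2,\ldots$ each determine its predecessor. Suppose that $B_t$ determines $u$ and $F_t$ and, given $\omega$, is independent of $(q_t,q_{t+1},\ldots)$. Let $U$ be a list of at most $mn$ fresh queries that is independent of each $B_t$ given $\omega$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\,\|p[B_t,U]-p[B_t]\|_u\le m\Delta/2 .$$

*Proof.* Term $t$ is unchanged if $U$ is replaced by $(q_t,\ldots,q_{t+|U|-1})$. That list is determined by $B_{t+mn}$. By Jensen's inequality, the term is at most
$$\mathbb E\,\|p[B_{t+mn}]-p[B_t]\|_u\le\sum_{l=0}^{m-1}\mathbb E\,\|p[B_{t+(l+1)n}]-p[B_{t+ln}]\|_u .$$
For each $l$, split the sum over $t$ into residue classes modulo $n$. By Lemma 5, each class contributes at most $\Lambda(2K)$. The average is thus at most $mn\Lambda(2K)/T=m\Delta/2$. ∎

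The VC dimension enters only through the following standard bound. Here $C$ is a universal constant.

**Lemma 7.** *Let $(u_i,f_i)$ and $(u_i',f_i')$, for $i\in[n]$, be query-feedback pairs that are i.i.d. conditionally on some random variable. If each is a correction with overall probability at most $2\beta$, then*
$$\mathbb E\max_{p\in\mathrm{conv}\,\mathcal H}\frac1n\sum_{i=1}^n\big(\ell(p;u_i,f_i)-\ell(p;u_i',f_i')\big)\le\Gamma:=C\sqrt{d\beta/n}.$$

*Proof.* The maximum is attained in $\mathcal H$. Symmetrization bounds the expectation by $\frac2n\mathbb E\max_h\sum_i\sigma_i\ell(h;u_i,f_i)$, with independent uniform signs $\sigma_i$. Only the corrections contribute. A subset of $\{0,1\}^N$ with VC dimension at most $d$ has expected maximal signed sum $O(\sqrt{dN})$; see Boucheron, Bousquet and Lugosi (2005). Apply this with $N$ the number of corrections, and use $\mathbb E\sqrt N\le\sqrt{2\beta n}$. ∎

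### 3.3 A chain of observers

Nothing in this subsection is seen by the learner or the expert.

For $r=1,\ldots,R$, draw a list $U^r=(u^r_1,\ldots,u^r_n)$ of fresh queries, and put $W^r=(U^1,\ldots,U^r)$. For every $i$ and $t\le T$, let $f^r_{i,t}$ be the feedback that would have been given had $u^r_i$ arrived on step $t$. Precisely, draw it with new coins from the law of $f_t$ given $\omega$, $F_t$ and $q_t=u^r_i$. Given $(\omega,F_t)$, the pair $(q_t,f_t)$ and all the pairs $(u^r_i,f^r_{i,t})$ are i.i.d.

Divide the $T$ steps into $K$ consecutive *periods* of length $2n$. Observer $r$ has private knowledge $Z^r_t$ on step $t$, starting from $Z^0_t=h^*$. Given observer $r-1$, put
$$A^r_t=(F_t,W^r,Z^{r-1}_t),$$
and construct observer $r$ as follows, with new coins for every draw.

1. For each $i$ and $t\le T$, draw *simulated feedback* $y^r_{i,t}$ from the law of $f^r_{i,t}$ given $A^r_t$.
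2. In each period $k$, choose a step $s^r_k$ uniformly. The *hint* for that period is
$$Y^r_k=\big(s^r_k,\ y^r_{1,s^r_k},\ldots,y^r_{n,s^r_k}\big).$$
3. Let $Z^r_t$ list the hints of all periods that ended before step $t$, and put $B^r_t=(F_t,W^r,Z^r_t)$.

Note that $A^{r+1}_t=(B^r_t,U^{r+1})$. By induction, $Z^r_t$ is a function of $h^*$, $F_t$, $W^r$ and the coins used in steps 1 and 2. So, given $\omega$, the variable $B^r_t$ is independent of $U^{r+1}$ and of the queries from step $t$ onward.

Write $\operatorname{avg}$ for the average over $i\in[n]$ and $t\in[T]$. We track two losses and one conditional mutual information, measured in nats:
$$a_r=\operatorname{avg}\mathbb E\,\ell(p[A^r_t];u^r_i,f^r_{i,t}),\qquad b_r=\operatorname{avg}\mathbb E\,\ell(p[B^r_t];u^r_i,f^r_{i,t}),$$
$$I_r=\operatorname{avg}I(Z^{r-1}_t;f^r_{i,t}\mid F_t,W^r).$$
Since $p[A^1_t]=h^*$, the number $a_1$ is the average loss of $h^*$ appearing in Proposition 4.

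### 3.4 Analysis of the loss

**Lemma 8.** *For $r<R$, we have $b_r\le a_r+\Delta$ and $a_{r+1}\le b_r+\Gamma+\Delta/2$.*

*Proof.* For the first inequality, we rewrite both losses using simulated feedback. Given $A^r_t$, the variable $y^r_{i,t}$ is independent of $h^*$ and has the law of $f^r_{i,t}$. Since the loss is affine,
$$a_r=\operatorname{avg}\mathbb E\,\ell(h^*;u^r_i,y^r_{i,t}).\tag{1}$$
Next, $B^r_t$ is a function of $A^r_t$ and of observer $r$'s coins from earlier periods. These coins are independent of $(A^r_t,f^r_{i,t},y^r_{i,t})$. Hence $(B^r_t,f^r_{i,t})$ and $(B^r_t,y^r_{i,t})$ have the same law, and
$$b_r=\operatorname{avg}\mathbb E\,\ell(p[B^r_t];u^r_i,y^r_{i,t}).\tag{2}$$

Consider what observer $r$ would know just before and just after each hint is generated:
$$G_0=(F_1,W^r),\qquad G_{2k-1}=(W^r,Y^r_{<k},s^r_k,F_{s^r_k}),\qquad G_{2k}=(G_{2k-1},Y^r_k).$$
Evaluate losses on the pair $(u^r_i,y^r_{i,s^r_k})$, take expectations, and average over $i$ and $k$.

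For $t$ in period $k$, the choice $s^r_k$ is independent of $(h^*,B^r_t,y^r_{i,t})$. Thus $p[G_{2k-1}]=p[B^r_t]$ when $s^r_k=t$, and by (2) its average loss is $b_r$. The pair being evaluated is determined by $G_{2k}$, so $p[G_{2k}]$ has the same expected loss as $h^*$. By (1), its average loss is $a_r$. Lemma 5, applied to each $u^r_i$, now gives $b_r-a_r\le\Lambda(2K)/K=\Delta$.

For the second inequality, Lemma 7 lets us move from the list $U^{r+1}$ to the list $U^r$:
$$a_{r+1}\le\operatorname{avg}\mathbb E\,\ell(p[B^r_t,U^{r+1}];u^r_i,f^r_{i,t})+\Gamma .$$
By Lemma 6 with $m=1$, removing $U^{r+1}$ from the conditioning changes this average by at most $\Delta/2$. What remains is $b_r$. ∎

### 3.5 Analysis of the information

Observer $r$ receives $nK$ pieces of simulated feedback, while the real run lasts $2nK$ steps. The run cannot reveal more about the hints than was put into them.

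**Lemma 9.** *We have $I_1\le\ln(2c+1)$, and $I_{r+1}\le I_r/2$ for $r<R$.*

*Proof.* The first claim holds because feedback takes at most $2c+1$ values.

For the second, fix $i$, and let $W$ be $W^{r+1}$ with $u^{r+1}_i$ removed. Jointly with $(F_t,Z^r_t,W)$, the pair $(u^{r+1}_i,f^{r+1}_{i,t})$ has the same law as $(q_t,f_t)$. Therefore
$$I(Z^r_t;f^{r+1}_{i,t}\mid F_t,W^{r+1})=I(Z^r_t;f_t\mid F_t,q_t,W)\le I(Z^r_t;F_{t+1}\mid F_t,W).$$
The hint $Y^r_k$ belongs to $Z^r_t$ exactly when $t>2nk$. Apply the chain rule first over hints and then over time:
$$\begin{aligned}\sum_{t=1}^TI(Z^r_t;F_{t+1}\mid F_t,W)&=\sum_{k=1}^K\ \sum_{t=2nk+1}^TI(Y^r_k;F_{t+1}\mid F_t,W,Y^r_{<k})\\&=\sum_{k=1}^KI(Y^r_k;F_{T+1}\mid F_{2nk+1},W,Y^r_{<k}).\end{aligned}\tag{3}$$

We bound each term using the following fact. For random variables $Y,X,Z,V$ and any reference law $P'_V$ determined by $V$,
$$I(Y;X\mid V)\le I(Y;X,Z\mid V)\le\mathbb E\,\mathrm{KL}(P_{Y\mid X,Z,V}\,\|\,P'_V).$$
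Take $Z=Z^{r-1}_T$. Given this and the other variables in term $k$ of (3), the hint $Y^r_k$ consists of a uniform step $s$ in period $k$, followed by independent draws from the laws of $f^r_{l,s}$ given $(F_s,W^r,Z^{r-1}_s)$, for $l\in[n]$.

For the reference law, use the same recipe but condition only on $(F_s,W^r)$. This is permitted because $(F_{2nk+1},W)$ determines $(F_s,W^r)$ for every $s$ in period $k$. The expected divergence is
$$\frac1{2n}\sum_{s\text{ in period }k}\ \sum_{l=1}^nI(Z^{r-1}_s;f^r_{l,s}\mid F_s,W^r).$$
Summing over $k$ bounds (3) by $TI_r/2$. Divide by $T$ and average over $i$. ∎

### 3.6 Completing the proof

*Proof of Proposition 4.* Take $R=1+\lceil\lambda+2\log_2(4/(\gamma\beta))\rceil$. Lemma 9 gives $I_R\le(\gamma\beta/4)^2$.

Conditionally on $(F_t,W^R)$, replace the joint law of $Z^{R-1}_t$ and $f^R_{i,t}$ by the product of its marginals. Because the loss is affine, this turns the expected loss of $p[A^R_t]$ into that of $p[F_t,W^R]$. Losses lie in $[0,1]$, so Pinsker's and Jensen's inequalities give
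$$\operatorname{avg}\mathbb E\,\ell(p[F_t,W^R];u^R_i,f^R_{i,t})\le a_R+\sqrt{I_R/2}.$$

Now apply Lemma 6 with $B_t=(F_t,u^R_i)$ and $m=R$. Replacing $p[F_t,W^R]$ by $p[F_t,u^R_i]$ costs at most $R\Delta/2$. The resulting average is the left side of the proposition, since $(h^*,F_t,u^R_i,f^R_{i,t})$ has the same law as $(h^*,F_t,q_t,f_t)$. By Lemma 8, it is at most
$$a_1+2R\Delta+R\Gamma+\gamma\beta/4 .$$
Choose $K=\tilde O(LR^2/\gamma^2)$ so that $2R\Delta\le\gamma\beta/4$. Choose $n=O(dR^2/(\gamma^2\beta))$ so that $R\Gamma\le\gamma\beta/4$. Then $T=2nK$ has the stated size. ∎

*Proof of Theorem 2.* Run the posterior learner. Let $\beta_t$ be the least expected error of a rule determined by $F_t$. It is nonincreasing in $t$, and it is attained by answering each query with its most probable answer.

Let $e_t$ be the probability of a correction on step $t$. Then
$$\beta_t\le e_t\le2\beta_t .$$
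Indeed, the learner displays the most probable answer unless that answer is itself wrong with probability at least $1/2$.

Suppose that a window starts with $\beta_1\le\beta$. Both conditions of Proposition 4 hold, and $h^*$ has zero loss. Taking $\gamma=\theta/2$ gives
$$\theta\beta_{T+1}\le\frac\theta T\sum_{t=1}^Te_t\le\frac1T\sum_{t=1}^T\mathbb E\,\ell(p[F_t,q_t];q_t,f_t)\le\frac{\theta\beta}2 .$$
So the error bound halves in $\tilde O(dL\lambda^4/(\theta^4\beta))$ steps. Apply this for $\beta=1,\frac12,\frac14,\ldots$ until the bound is at most $\epsilon$, and output the best rule. The window lengths do not depend on the prior, and they sum to $\tilde O(dL\lambda^4/(\theta^4\epsilon))$. ∎

## 4 Memoryless and fallible experts

**Theorem 10.** *Against memoryless experts, expected error $\epsilon$ is attainable in $\tilde O(dL/\epsilon)$ steps, with no dependence on $c$ even in the hidden factors.*

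*Proof.* Use a prior on memoryless environments. As before, it suffices to halve a bound $\beta$ on $\beta_1$. Divide the window into $2K$ blocks of $n$ steps. Throughout the block starting at step $t$, answer each query as the posterior learner would have answered it on step $t$.

Draw $n$ fresh queries $U=(u_1,\ldots,u_n)$, and imagine the feedback on them under this rule. Because the expert is memoryless, these $n$ pairs and the $n$ real pairs of the block are i.i.d. given $(\omega,F_t)$.

The function $p[F_{t+n},U]$ has zero loss on the real pairs. By Lemma 7, its expected average loss on the imagined pairs is at most $\Gamma$. But $p[F_t,u_i]$ has expected loss at least $\beta_t/2$ on imagined pair $i$. Replacing the other members of $U$ by future queries, as in Lemma 6, we obtain
$$\frac{\beta_t}2-\Gamma\le\frac1n\sum_i\mathbb E\,\|p[F_{t+n},U]-p[F_t,u_i]\|_{u_i}\le\frac1n\sum_i\mathbb E\,\|p[F_{t+2n},u_i]-p[F_t,u_i]\|_{u_i}.$$
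By Lemma 5 and the triangle inequality, the last expression sums over blocks to at most $2\Lambda(2K)$. Hence $\beta_{T+1}/2\le\Gamma+\Delta$. This is at most $\beta/4$ for suitable $n=O(d/\beta)$ and $K=\tilde O(L)$. ∎

Now suppose that the expert is fallible. Each query comes with the expert's own answer $y\in\{0,1\}^c$, where the pairs $(q,y)$ are i.i.d. from an arbitrary distribution. Feedback is given relative to $y$, and the expert may use memory in choosing it. Redefine $\mathrm{err}(g)=\Pr[g(q)\ne y]$, and let $\eta=\min_{h\in\mathcal H}\mathrm{err}(h)$.

**Theorem 11.** *There is a learner that takes $\tilde O(dL\lambda^4/\epsilon^4)$ steps and outputs $g$ with $\mathbb E\,\mathrm{err}(g)\le2\eta+\epsilon$.*

*Proof.* Apply the minimax theorem to the payoff $\mathrm{err}(g)-2\eta$. In each environment, let $h^*$ be a best hypothesis. Display the componentwise rounding of $p[F_t,q_t]$, so that every correction gives $p[F_t,q_t]$ loss at least $1/2$. The expected loss of $h^*$ on each step is at most $\mathbb E\,\eta$.

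The conditions of Proposition 4 hold trivially with $\beta=1$. With $\gamma=\epsilon/2$, it bounds the average probability of a correction by $2\,\mathbb E\,\eta+\epsilon$. Output the display rule from a uniformly random step. ∎

## 5 Lower bounds on the number of steps

**Theorem 12.** *Let $d,L\ge2$, $c\ge2^L$ and $\epsilon\le1/5$. There is a class with parameters at most $d,L,c$ on which every learner with expected error at most $\epsilon$ takes $\Omega(d(L+\lambda)/\epsilon)$ steps. The bound $\Omega(dL/\epsilon)$ holds even against memoryless experts.*

*Proof.* Call a class, together with a query distribution, a random target and an expert, *$m$-hard* if every learner taking at most $m$ steps has expected error at least $1/3$. Section 2 gives an $\Omega(\lambda)$-hard instance whenever $\lambda$ exceeds a universal constant.

Any query of Littlestone dimension $L$ gives an $(L/8)$-hard instance, as follows. Put all the probability on that query, and choose the target along a uniform path in a mistake tree of depth $L$. The expert corrects the first wrong component on this path if there is one, and otherwise uses a fixed legal response. This expert is memoryless.

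Each unrevealed label on the path is a fair bit, so a step reveals at most two new labels in expectation. After at most $L/8$ steps, some label remains unrevealed with probability at least $3/4$. The expected error is then at least $3/8$. Thresholds on $2^L-1$ points provide such a query, with VC dimension 1.

Take the harder of these two instances, so that $m=\Omega(L+\lambda)$. Form the product of $k=\lfloor d/2\rfloor$ copies on disjoint queries, with independent targets and experts. The product has VC dimension at most $d$, and its single-query parameters are unchanged. Give each copy probability $5\epsilon/k$, and put the remainder on a query with a known answer.

In $T\le km/(20\epsilon)$ steps, Markov's inequality shows that a given copy is visited at most $m$ times with probability at least $3/4$. Condition on the order in which copies are visited. The other copies can be simulated internally, so hardness applies to any copy visited at most $m$ times. The expected error is therefore at least $5\epsilon\cdot\frac34\cdot\frac13>\epsilon$. Using only the threshold instance gives the memoryless claim. ∎

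The mistake-tree argument shows that *every* class needs $\Omega(L)$ steps at small constant error. If each component can also be posed on its own as a query, the PAC lower bound of Ehrenfeucht et al. (1989) shows that $\Omega(d)$ steps are needed as well. For each such class, the cost at small constant error thus lies between $\Omega(d+L)$ and $\tilde O(dL\lambda^4)$.

Finally, we show that the factor 2 in Theorem 11 marks the boundary between polynomial and exponential cost.

**Theorem 13.** *Let $0<\alpha\le1/4$. Consider a single query with $\mathcal H=\{0,1\}^c$, so that $d=L=c$. For every learner taking at most $e^{\alpha^2c}$ steps, there is a fallible expert with $\eta\le\frac12+\alpha$ against which the learner's expected error is at least $1-7e^{-\alpha^2c}$.*

*Proof.* Let $\rho=\frac12-\alpha$, and choose $h^*$ uniformly. On each step the expert's answer $y$ is $h^*$ with probability $\rho$, and is otherwise uniform. Then $\eta\le1-\rho$, while every answer other than $h^*$ has error at least $1-2^{-c}$.

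For a display $a$, let $D=\{j:a_j\ne h^*_j\}$. Call $a$ *balanced* if $\rho c\le|D|\le(1-\rho)c$. The expert responds to a balanced display as follows.

- If $y$ was set to $h^*$, it corrects a uniform index in $D$.
- Otherwise it chooses the side $D$ with probability $(|D|/c-\rho)/(1-\rho)$, and the complement with the remaining probability. It corrects a uniform index on that side where $y$ and $a$ differ. Such an index exists except with probability at most $2^{-\rho c}$.

Apart from this exception, the corrected index is uniform on $[c]$. We can therefore couple the run with one in which a uniform index is flipped on every step, independently of $h^*$. In that run, Hoeffding's inequality shows that each display, and the output, is unbalanced with probability at most $2e^{-2\alpha^2c}$.

After $T\le e^{\alpha^2c}$ steps, the real output thus equals $h^*$ with probability at most
$$(T+1)\big(2e^{-2\alpha^2c}+2^{-\rho c}\big)\le6e^{-\alpha^2c}.$$
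The claimed error holds on average over $h^*$, and hence for some $h^*$. ∎

## References

- A. Altabaa, J. Lafferty and O. Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.
- D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.
- D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5, 1990.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.
- S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- S. Dasgupta and M. Luby. Learning from partial correction. arXiv:1705.08076, 2017.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.
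- S. Hanneke, I. Mehalel and S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.
- J. Massey and P. Massey. Conservation of mutual and directed information. *ISIT*, 2005.
- O. Montasser, S. Hanneke and N. Srebro. Adversarially robust learning with unknown perturbation sets. *COLT*, 2021.
- S. Moran, A. Shpilka, A. Wigderson and A. Yehudayoff. Teaching and compressing for low VC-dimension. arXiv:1502.06187, 2015.
- A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161, 2015.
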